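# A Short Proof of the Pointwise Asymptotics of Generalized Penalized Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kauermann, Krivobokova & Fahrmeir derived the pointwise Mean Squared Error and a first order expansion of penalized spline estimates in exponential family regression. The setting is a regular design, a smooth link, a predictor with bounded derivative of order $q+1$, splines of degree $q$ on about $n^{1/(2q+3)}$ equidistant knots, and a penalty parameter of order at most $n^{2/(2q+3)}$. We give a short, self-contained proof. The estimate is compared with a copy of itself whose B-spline coefficients are reset on a window. This yields the Mean Squared Error without expanding the score, inverting a matrix or assuming a concave likelihood. The expansion then takes a single Taylor step. Since the estimate can fail to exist, the Mean Squared Error refers to the maximizer over a fixed box of coefficients, or to the unrestricted fit cut off at $\pm n$. The two maximizers are shown to agree outside an event whose probability decays faster than every power of $n$.

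## 1 Introduction

Penalized splines go back to O'Sullivan (1986) and Eilers & Marx (1996). For least squares their large sample behaviour is well understood, see Claeskens, Krivobokova & Opsomer (2009) and Xiao (2019). Kauermann, Krivobokova & Fahrmeir (2009), henceforth KKF, treated exponential family responses with

$$\mathrm E\{y(x)\}=h\{\eta(x)\},\tag{1.1}$$

where the inverse link $h$ is known and $\eta$ is smooth. Their Theorem 1 gives the pointwise Mean Squared Error and a linear expansion of the estimate when the number of knots grows slowly. That theorem is our subject. We do not revisit their results on Laplace approximation and Bayesian inference.

The difficulty is that the statement is pointwise, while the likelihood couples a growing number of coefficients. KKF invert the Taylor series of the score in tensor notation and control its terms through the decay of inverses of band matrices (Demko, 1977). Yoshida & Naito (2014) also use Taylor expansion and band matrices, for additive models with canonical link. Huang & Su (2021) have a short convexity argument, which needs a concave likelihood and gives an $L_2$ rate in probability. Cattaneo, Feng & Shigida (2024) obtain uniform expansions for unpenalized M-estimators. They handle non-convex losses by restricting the coefficients to a box, a device we also use.

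Our proof rests on one comparison. Resetting the estimated coefficients on a window to those of a good approximation of $\eta$ cannot increase the penalized likelihood. Hence the error inside the window is bounded by the error at its edge plus the local noise. Widening the window step by step gives a deterministic pointwise bound, and taking expectations gives the Mean Squared Error. Bias and variance are not treated separately. For the expansion, only the extreme eigenvalues of the Fisher matrix are then needed.

The iteration is the hole-filling technique of Widman (1971), applied directly to minimizers as in Giaquinta & Giusti (1982). Related decay arguments for the linear spline projection are due to Douglas, Dupont & Wahlbin (1975) and de Boor (1976). Shin, Anitescu & Zavala (2022) derive decay of sensitivity in nonlinear programs from inverses of band matrices, and local perturbations are used for least squares estimators in arXiv:2612.09358. Our contribution is the use of hole-filling for the penalized likelihood.

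Section 2 states the model and the theorem, Section 3 removes the box, and Section 4 concludes. All proofs are in the Appendix.

## 2 Generalized P-Spline Estimation

Let $0\le x_1\le\dots\le x_n\le1$. The responses $y_i$ are independent, with densities $\exp\{yv-b(v)\}$ relative to a fixed non-degenerate measure and natural parameters $v=\vartheta\{\eta(x_i)\}$. Here $\vartheta=(b')^{-1}\circ h$, and the dispersion is one, as in KKF. We take $\vartheta$ to be three times continuously differentiable on an open interval $T$, with $\vartheta'\neq0$ and with values in the interior of the natural parameter space. The link need not be canonical.

Fix a degree $q\ge0$. Let $B(x)=\{B_1(x),\dots,B_{k+q}(x)\}$ be the row vector of B-splines for the knots $\tau_j=j/k$, continued beyond $[0,1]$, with $B_\nu$ supported on $[\tau_{\nu-q-1},\tau_\nu]$. They are nonnegative and sum to one. Write $s_\omega(x)=B(x)\omega$.

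The coefficient of $(x-\tau_j)_+^q/q!$ in $s_\omega$ is $k^q\Delta^{q+1}\omega_j$, where $\Delta\omega_j=\omega_{j+1}-\omega_j$. A ridge penalty on these coefficients therefore gives

$$l_p(\omega)=l(\omega)-\frac{\lambda k^{2q}}2\,\omega^T\tilde{\mathbf D}\omega,\qquad l(\omega)=\sum_{i=1}^n\ell_i\{s_\omega(x_i)\},\tag{2.2}$$

with $\ell_i(t)=y_i\vartheta(t)-b\{\vartheta(t)\}$ and $\omega^T\tilde{\mathbf D}\omega=\sum_{j=1}^{k-1}(\Delta^{q+1}\omega_j)^2$. The likelihood is defined whenever all $s_\omega(x_i)$ lie in $T$. We call the knot intervals $I_1,\dots,I_k$ *cells* and assume the following.

**(A1)** If each cell is divided into $2q+1$ equal *parts*, every part contains between $c_0n/k$ and $C_0n/k$ design points, for fixed $c_0,C_0>0$.

**(A2)** The knots are equidistant, as above.

**(A3)** $0\le\lambda=O(n^{2/(2q+3)})$.

**(A4)** $k\sim Cn^{1/(2q+3)}$ for a constant $C>0$.

**(A5)** $\eta$ maps $[0,1]$ into $T$, and $\eta^{(q)}$ is Lipschitz continuous.

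Fix any compact interval $J\subset T$ containing the range of $\eta$ in its interior. Let $\hat\omega$ be a measurable maximizer of $l_p$ over the box $\Omega=J^{k+q}$, and put $\hat\eta=s_{\hat\omega}$. Let $\omega_0$ be an unrestricted maximizer of $\mathrm E\,l(\omega)$, that is, a best Kullback-Leibler approximation. It exists for large $n$, as shown in A.3. Define

$$\delta_0=\eta-s_{\omega_0},\qquad \mathbf F(\lambda)=\mathrm E\left\{-\frac{\partial^2l(\omega_0)}{\partial\omega\,\partial\omega^T}\right\}+\lambda k^{2q}\tilde{\mathbf D}.$$

**Theorem 1** Assume (A1) to (A5).

(i) The Mean Squared Error satisfies

$$\sup_{x\in[0,1]}\mathrm E\{\hat\eta(x)-\eta(x)\}^2=O\big(n^{-\frac{2q+2}{2q+3}}\big).\tag{2.3}$$

(ii) For each $x\in[0,1]$ we have $\hat\eta(x)-\eta(x)=L(x)\{1+o_p(1)\}$, where

$$L(x)=B(x)\mathbf F(\lambda)^{-1}\left\{\frac{\partial l(\omega_0)}{\partial\omega}-\lambda k^{2q}\tilde{\mathbf D}\omega_0\right\}-\delta_0(x).\tag{2.4}$$

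The stochastic component $B(x)\mathbf F(\lambda)^{-1}\partial l(\omega_0)/\partial\omega$ is centred and asymptotically normal. Its standard deviation $\sigma(x)$ has exact order $n^{-(q+1)/(2q+3)}$. Moreover,

$$\sup_{x\in[0,1]}|\hat\eta(x)-\eta(x)-L(x)|=O_p\big(n^{-\frac{4q+3}{4q+6}}\big).\tag{2.5}$$

**Remarks**

1. We have made explicit the regularity that KKF use. They assume design gaps of order $1/n$ and work with $O(n/k)$ points under each B-spline, which together imply (A1). Their approximation bound treats $\eta^{(q+1)}$ as bounded, which implies the Lipschitz condition in (A5). Their expansion uses third derivatives of the likelihood and nonvanishing Fisher weights, which corresponds to our condition on $\vartheta$.

2. For independent design points from a density bounded away from zero and infinity, (A1) fails with probability $O(ke^{-cn/k})$, by the binomial Chernoff bound. As $\hat\eta$ is bounded, (2.3) then also holds unconditionally.

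3. The remainder in (2.5) is $o_p\{\sigma(x)\}$, so $\{\hat\eta(x)-\eta(x)-\mathrm EL(x)\}/\sigma(x)$ tends to a standard normal. The proof also shows that $\sigma^2(x)$ is asymptotically equivalent to the sandwich $B(x)\mathbf F(\lambda)^{-1}\mathbf F(0)\mathbf F(\lambda)^{-1}B(x)^T$.

## 3 The Unrestricted Maximizer

Some convention is needed before the estimate has a Mean Squared Error at all. In the logit model all responses equal one with positive probability. Constants are not penalized, so $l_p$ then has no maximizer. The box is one such convention, and the next result shows that it costs nothing.

**Theorem 2** Assume (A1) to (A5) and let $a>0$. With probability $1-O(n^{-a})$, unrestricted maximizers of $l_p$ exist and are exactly its maximizers over $\Omega$. Hence Theorem 1(ii) holds for the unrestricted estimate. So does Theorem 1(i), if the fit is cut off at $\pm n$ and set to zero when no maximizer exists.

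**Remark**

4. The proof of Theorem 1 already shows that $\hat\omega$ is interior to $\Omega$ with probability $1-O(n^{-a})$. It then solves the penalized estimating equation, from which KKF start. For a concave likelihood, in particular for the canonical link, it is then also a global maximizer. The argument in A.4 is needed only to exclude distant maxima of a non-concave likelihood.

## 4 Conclusion

Under (A1) to (A5), the pointwise rate follows from two facts: the penalized likelihood is a sum of local terms, and each term grows quadratically up to noise. Assumption (A3) says that the penalty on a cell is at most comparable to the information in that cell. Heavier penalties spread information over many cells and are not covered.

## A Technical Details

### A.1 Preliminaries

Throughout, $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, the data or the indices, and $\asymp$ denotes equality up to such constants. Put $r=(k/n)^{1/2}$. By (A3) and (A4),

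$$r\asymp k^{-q-1},\qquad r^2\lambda k^{2q}\le C,\qquad kr^2\to0.\tag{A.6}$$

We write $i\in I_j$ for $x_i\in I_j$. The coefficients *active* on $I_j$ are $\omega_j,\dots,\omega_{j+q}$. Their Euclidean norm is denoted by $|\omega|_j$, with $|\omega|_{k+1}=0$.

*Splines.* On $I_j$ the active B-splines, as functions of $kx-j$, form one fixed basis of the polynomials of degree at most $q$. Equivalence of norms in dimension $q+1$ gives

$$\sup_{I_j}|s_\omega|\asymp|\omega|_j,\qquad \sup_{I_j}|s_\omega'|\le Ck|\omega|_j.\tag{A.7}$$

In the closure of each of the $q+1$ odd-numbered parts of $I_j$, choose a point where this polynomial is smallest in modulus. These points are at least $c/k$ apart, so Lagrange interpolation bounds $\sup_{I_j}|s_\omega|$ by $C$ times the largest of the minima. With (A1) we obtain

$$|s_\omega|\ge c|\omega|_j\ \text{ on a whole part of }I_j,\qquad r^2\sum_{i\in I_j}s_\omega(x_i)^2\asymp|\omega|_j^2.\tag{A.8}$$

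*Approximation.* We use a quasi-interpolant in the manner of de Boor & Fix (1973). Let $\pi^j$ be the coefficient vector of the Taylor polynomial of $\eta$ of degree $q$ at $\tau_j$. Put $\omega^*_\nu=\pi_\nu^{\min(\nu,k)}$ and $s^*=s_{\omega^*}$.

Let $j\le\nu\le j+q+1$ and $j'=\min(\nu,k)$. By (A5), the Taylor polynomials at $\tau_j$ and $\tau_{j'}$ are both within $Cr$ of $\eta$ on $I_{j'}$, where $B_\nu$ is active. So (A.7) gives $|\omega_\nu^*-\pi_\nu^j|\le Cr$. Polynomials have $\Delta^{q+1}\pi^j=0$, and therefore

$$\sup|s^*-\eta|\le Cr,\qquad|\Delta^{q+1}\omega_j^*|\le Cr.\tag{A.9}$$

Applying (A.7) to $s^*-\eta(\tau_j)$ shows that the coefficients of $\omega^*$ active on $I_j$ are within $C/k$ of $\eta(\tau_j)$. Thus all coordinates of $\omega^*$ lie in $J$, at distance at least $c$ from its endpoints.

*Likelihood.* Put $\vartheta_i=\vartheta\{\eta(x_i)\}$, $\mu_i=b'(\vartheta_i)$ and $\epsilon_i=y_i-\mu_i$. Up to a term free of $t$,

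$$\ell_i(t)=\epsilon_i\vartheta(t)-K_i(t),\qquad K_i(t)=b\{\vartheta(t)\}-b(\vartheta_i)-\mu_i\{\vartheta(t)-\vartheta_i\}.\tag{A.10}$$

The divergence $K_i$ increases as $t$ moves away from $\eta(x_i)$ in either direction. On $J$, the functions $b''\circ\vartheta$ and $|\vartheta'|$ are bounded away from zero and infinity. Hence $K_i(t)\asymp\{t-\eta(x_i)\}^2$ there. Also $|K_i'''|\le C$ on $J$.

*Noise.* Define

$$z_j=r+r^2\max_m\Big|\sum_{i\in I_j,\ i\le m}\epsilon_i\Big|.$$

For independent centred variables and $p\ge2$, the inequalities of Doob and Marcinkiewicz-Zygmund bound the $L^p$ norm of the largest of $N$ partial sums, in modulus, by $C_pN^{1/2}\max_i\|\epsilon_i\|_p$. All moments of the $\epsilon_i$ are uniformly bounded, since the $\vartheta_i$ stay in a compact subset of the interior of the natural parameter space. With $N\le Cr^{-2}$ this gives

$$\|z_j\|_p\le C_pr\qquad(p\ge2).\tag{A.11}$$

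Summation by parts gives $r^2|\sum_{i\in I_j}\epsilon_if(x_i)|\le z_j(\sup_{I_j}|f|+\int_{I_j}|f'|)$. Take $f=g\,\{\psi(s_\omega)-\psi(s_{\bar\omega})\}$, where $\psi$ is $\vartheta$ or $\vartheta'$, $g$ is $1$ or a B-spline, and the active coefficients of $\omega$ and $\bar\omega$ lie in $J$. Since $\psi$ is twice continuously differentiable, the chain rule and (A.7) bound both $|f|$ and $|f'|/k$ by $C|\omega-\bar\omega|_j$. Therefore

$$r^2\Big|\sum_{i\in I_j}\epsilon_i\,g(x_i)\big[\psi\{s_\omega(x_i)\}-\psi\{s_{\bar\omega}(x_i)\}\big]\Big|\le Cz_j|\omega-\bar\omega|_j.\tag{A.12}$$

### A.2 Proof of Theorem 1(i)

Maximizing $l_p$ is the same as minimizing $\sum_jQ_j$, where

$$Q_j(\omega)=r^2\sum_{i\in I_j}\big[\ell_i\{s^*(x_i)\}-\ell_i\{s_\omega(x_i)\}\big]+\tfrac12r^2\lambda k^{2q}(\Delta^{q+1}\omega_j)^2$$

and the last term is omitted for $j=k$. Let $\omega\in\Omega$ and $d=\omega-\omega^*$, and insert (A.10). There are three contributions.

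- By (A.8) and (A.9), the $K_i$ contribute between $c|d|_j^2-Cr^2$ and $C(|d|_j^2+r^2)$.
- By (A.12), the $\epsilon_i$ contribute at most $Cz_j|d|_j$ in modulus.
- By (A.6) and (A.9), the penalty lies between $0$ and $C(|d|_j^2+|d|_{j+1}^2+r^2)$.

Splitting the product $z_j|d|_j$ into squares, we get

$$c|d|_j^2-Cz_j^2\ \le\ Q_j(\omega)\ \le\ C\big(|d|_j^2+|d|_{j+1}^2+z_j^2\big).\tag{A.13}$$

The lower bound requires only that the coefficients active on $I_j$ lie in $J$.

Now fix a cell $j$ and put $\hat d=\hat\omega-\omega^*$. For $m\ge0$, let $W_m$ be the set of cell indices $\nu$ with $|\nu-j|\le m(q+1)$, and set

$$E_m=\sum_{\nu\in W_m}|\hat d|_\nu^2,\qquad Z_m=\sum_{\nu\in W_m}z_\nu^2.$$

Obtain $\tilde\omega\in\Omega$ from $\hat\omega$ by resetting every coefficient active on a cell of $W_m$ to its value in $\omega^*$. Then $|\tilde\omega-\omega^*|_\nu$ is zero for $\nu\in W_m$ and at most $|\hat d|_\nu$ otherwise.

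Since $Q_\nu$ involves only $\omega_\nu,\dots,\omega_{\nu+q+1}$, it can change only if $\min W_m-q-1\le\nu\le\max W_m+q$. Let $W$ be this set of cell indices. It contains $W_m$, and for $\nu\in W$ both $\nu$ and $\nu+1$ (unless $\nu=k$) lie in $W_{m+1}$. Optimality of $\hat\omega$ and (A.13) give

$$cE_m-CZ_{m+1}\le\sum_{\nu\in W}Q_\nu(\hat\omega)\le\sum_{\nu\in W}Q_\nu(\tilde\omega)\le C(E_{m+1}-E_m+Z_{m+1}).$$

Thus $E_m\le C_1(E_{m+1}-E_m+Z_{m+1})$ for a constant $C_1$. Adding $C_1E_m$ to both sides yields $E_m\le\rho(E_{m+1}+Z_{m+1})$, with $\rho=C_1/(1+C_1)<1$. The sequence $E_m$ is eventually constant, so iteration gives the deterministic bound

$$|\hat\omega-\omega^*|_j^2=E_0\le\sum_{m\ge1}\rho^mZ_m.\tag{A.14}$$

Each $Z_m$ has at most $2m(q+1)+1$ terms. By (A.11) and Minkowski's inequality,

$$\big\|\,|\hat\omega-\omega^*|_j\,\big\|_p\le C_pr\qquad(p\ge2).\tag{A.15}$$

For $x\in I_j$ we have $|\hat\eta(x)-\eta(x)|\le|\hat\omega-\omega^*|_j+Cr$. The case $p=2$ proves (2.3). $\square$

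### A.3 Proof of Theorem 1(ii)

*Location of $\omega_0$ and $\hat\omega$.* If $\omega\notin\Omega$, then $|\omega-\omega^*|_j\ge c$ for some $j$. By (A.8) and (A.9), $|s_\omega-\eta|\ge c$ on a part of $I_j$, and so $r^2\sum_iK_i\{s_\omega(x_i)\}\ge c$. At $\omega^*$ the same expression is $O(kr^2)=o(1)$. Hence $\omega_0$ exists and lies in $\Omega$. The bound (A.14), with $\lambda=0$ and all $\epsilon_i=0$, then gives $|\omega_0-\omega^*|_j\le Cr$.

Consequently $\sup|\delta_0|\le Cr$, and $e=\hat\omega-\omega_0$ satisfies $\|\,|e|_j\|_4\le Cr$. By (A.15) and Markov's inequality, $\hat\omega$ lies on the boundary of $\Omega$ with probability at most $C_pkr^p$. This is $O(n^{-a})$ for any given $a$ when $p$ is large.

*The Fisher matrix.* Write $t_i=s_{\omega_0}(x_i)$, $\hat t_i=\hat\eta(x_i)$ and $\mathbf F=\mathbf F(\lambda)$. Then

$$\mathbf F=\sum_iK_i''(t_i)B(x_i)^TB(x_i)+\lambda k^{2q}\tilde{\mathbf D},\qquad K_i''(t_i)=b''(\vartheta_i)\vartheta'(t_i)^2+O(r)\asymp1.$$

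By (A.6) and (A.8), all eigenvalues of $r^2\mathbf F$ lie in $[c,C]$.

*One Taylor step.* By (A.10),

$$\frac{\partial l_p(\hat\omega)}{\partial\omega}=\frac{\partial l_p(\omega_0)}{\partial\omega}-\mathbf Fe+R,$$

where

$$R_\nu=\sum_iB_\nu(x_i)\Big[\epsilon_i\{\vartheta'(\hat t_i)-\vartheta'(t_i)\}-\{K_i'(\hat t_i)-K_i'(t_i)-K_i''(t_i)(\hat t_i-t_i)\}\Big].$$

From (A.12) and $|K_i'''|\le C$ we get $r^2|R_\nu|\le C\sum_j(z_j|e|_j+|e|_j^2)$, the sum running over the at most $q+1$ cells on which $B_\nu$ is active. Hence $\mathrm E(r^2R_\nu)^2\le Cr^4$, and in the Euclidean norm

$$\mathrm E\|\mathbf F^{-1}R\|^2\le Ckr^4.$$

When $\hat\omega$ is interior the score vanishes, so that $\hat\eta(x)-\eta(x)-L(x)=B(x)\mathbf F^{-1}R$. Since $\|B(x)\|\le1$, this is $O_p(k^{1/2}r^2)$ uniformly in $x$, which is (2.5). By (A.6) it is $o_p(r)$.

*The leading term.* Put $w=\mathbf F^{-1}B(x)^T$. Since $(q+1)^{-1/2}\le\|B(x)\|\le1$, we have $\|w\|\asymp r^2$. The expected score vanishes at $\omega_0$, so the stochastic component of (2.4) is

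$$L(x)-\mathrm EL(x)=\sum_i\alpha_i\epsilon_i,\qquad\alpha_i=\vartheta'(t_i)s_w(x_i).$$

By (A.8),

$$\sigma^2(x)=\sum_ib''(\vartheta_i)\alpha_i^2\asymp r^{-2}\|w\|^2\asymp r^2.$$

The formula for $K_i''(t_i)$ also gives $\sigma^2(x)=w^T\mathbf F(0)w\{1+O(r)\}$, as claimed in Remark 3. Since $\max_i|\alpha_i|\le Cr^2$, we have $\sum_i\mathrm E|\alpha_i\epsilon_i|^3/\sigma^3(x)=O(r)$, and Lyapunov's theorem gives asymptotic normality.

Convergence of distribution functions to a normal one is uniform. So, whatever the value of $\mathrm EL(x)$, we have $\mathrm P\{|L(x)|\le\varepsilon r\}\le C\varepsilon+o(1)$ for each $\varepsilon>0$. A remainder of order $o_p(r)$ can therefore be written as $L(x)o_p(1)$. $\square$

### A.4 Proof of Theorem 2

Let $\phi_i(v)=y_iv-b(v)$ and $D_i=\sup_v\phi_i(v)-\phi_i(\vartheta_i)$. Then $D_i$ is the Cramér rate function of $y_i$ evaluated at $y_i$. Chernoff's bound, applied to the two tails, gives $\mathrm P(D_i>t)\le2e^{-t}$. With the moment bounds of A.1, the event

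$$G=\{z_j\le k^{1/4}r,\ \ |y_i|\le k^{1/4},\ \ D_i\le k^{1/4}\ \text{ for all }i,j\}$$

has probability $1-O(n^{-a})$.

We claim that on $G$, $Q_j(\omega)\ge c$ whenever a coefficient active on $I_j$ lies outside $J$. Granting this, (A.13) gives, for every $\omega\notin\Omega$,

$$\sum_jQ_j(\omega)-\sum_jQ_j(\omega^*)\ge c-C\sum_jz_j^2\ge c-Ck^{-1/2}>0.$$

This is the first assertion. The others follow because $G^c$ contributes only $O(n^{2-a})$ to the Mean Squared Error of the cut-off fit, and $a$ is arbitrary.

To prove the claim, put $v_*=\vartheta\{\eta(\tau_j)\}$ and $v_i=\vartheta\{s_\omega(x_i)\}$. Let $S(v)$ be the set of $i\in I_j$ for which $v$ lies strictly between $v_*$ and $v_i$, and let $N(v)=r^2\#S(v)$. On $G$, replacing $\ell_i\{s^*(x_i)\}$ by $\phi_i(v_*)$ changes $Q_j$ by $O(k^{-3/4})$. Dropping the penalty, we obtain

$$-Q_j(\omega)\le\int_{\vartheta(T)}A(v)\,dv+O(k^{-3/4}),\qquad A(v)=\operatorname{sign}(v-v_*)\,r^2\sum_{i\in S(v)}\{y_i-b'(v)\}.$$

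As $\vartheta$ is monotone and $s_\omega$ is a polynomial on $I_j$, the set $S(v)$ consists of at most $q+1$ runs of consecutive indices. Also $|\mu_i-b'(v_*)|\le C/k$. Hence

$$A(v)\le\zeta-N(v)\,|b'(v)-b'(v_*)|,\qquad\zeta=Ck^{-3/4}.\tag{A.16}$$

By (A.8), applied to $s_\omega-\eta(\tau_j)$, this function has modulus at least $c$ on a whole part of $I_j$. So there is a small fixed $\kappa>0$ such that $N\ge c$ on one of the intervals $(v_*-\kappa,v_*)$ and $(v_*,v_*+\kappa)$. By (A.16), the integral of $A$ over $|v-v_*|\le\kappa$ is at most $2\kappa\zeta-c$.

For $v>v_*+\kappa$, (A.16) shows that $A(v)>0$ forces $N(v)\le C\zeta$. Thus $A(v)\le C\zeta\{y_i-b'(v)\}_+$, where $i$ indexes the largest response in the cell. By concavity of $\phi_i$, the integral of this bound is at most

$$C\zeta\{\sup\phi_i-\phi_i(v_*)\}\le C\zeta\{D_i+C(1+|y_i|)/k\}=O(k^{-1/2}).$$

The range $v<v_*-\kappa$ is treated in the same way with the smallest response. Altogether $Q_j(\omega)\ge c-O(k^{-1/2})$, which proves the claim. $\square$
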